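# A Short Proof of the Herer–Roundy Performance Bound for Power of Two Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider acyclic production/distribution networks with constant demand, no backlogging, linear echelon holding costs, and joint order costs. Suppose that the order cost lies between a non-negative monotone submodular function and $\rho$ times that function. Herer and Roundy showed that some power of two policy then comes within a factor $1.021\sqrt{\rho}$ of an explicit lower bound on the cost of all policies. The factor is $1.061\sqrt{\rho}$ when the base planning period is fixed.

We give a short, self-contained proof of their theorem. The policy is read directly from a maximizer of a smoothed version of the lower bound. No continuous relaxation or duality theorem is used.

We also show that, for general monotone order costs, the exact factors given by the proof cannot be improved.

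## 1 Introduction

The problem considered here is to schedule the orders of the nodes of a production/distribution network so that constant demand is met at the least long run average cost. The standard example is a warehouse that supplies a number of retailers by truck.

Holding stock has a linear cost. Ordering has a cost that depends on the set of nodes that order together. Submodular order costs, which express economies of scale, are well understood. The length of a shortest tour through the ordering retailers need not be submodular, but it can be approximated by a submodular function. The question is how much such an approximation loses.

The schedules of interest are power of two policies, in which every node orders at a constant interval of the form $2^z b$. Here $z$ is an integer and $b$ is a common base planning period.

Roundy (1985, 1986) proved that these policies come within about two percent of optimal, or six percent for fixed $b$, for a class of submodular order costs. Federgruen, Queyranne and Zheng (1992) extended this to all non-negative monotone submodular order costs. They study a continuous relaxation of the problem of choosing reorder intervals, and establish three facts:

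- Its value is a lower bound on the cost of every policy.
- Its value equals that of a dual problem, in which costs are allocated to individual nodes.
- Its optimal solution can be rounded to powers of two with little loss.

Herer and Roundy (1990, Theorem 1) treat order costs that are only close to submodular. Their proof quotes these three facts, applies them to an upper and a lower estimate of the order cost, and transfers a dual solution from one estimate to the other. Teo and Bertsimas (2001) simplified the rounding step by randomization. The shortest complete earlier argument that we know combines these papers. It still needs the relaxation and the equality of its value with that of the dual.

Our proof works with the allocation problem alone, and only for the lower estimate. We smooth its objective and take a maximizer. The partial derivatives there are the economic order quantity (EOQ) intervals of the nodes and their reciprocals. Since no transfer of cost between two nodes improves the objective, the allocation pays exactly for any power of two policy that respects the order of these intervals. What remains is one EOQ calculation per node, which accounts for the rounding and the approximation at the same time. The relaxation, the duality theorem, and the transfer between two dual problems all drop out, and no outside result is quoted in their place.

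The individual tools are not new. Claim 1.1 below is the usual cost allocation bound (Roundy 1985, 1986; Atkins and Iyogun 1987; Federgruen, Queyranne and Zheng 1992). Federgruen and Zheng (1992) obtain an allocation that separates the joint replenishment problem as a by-product of their algorithms. The exchange argument in Claim 1.2 is the one Fujishige (1980) used for lexicographically optimal bases. Chan and Ma (2025) prove a closely related optimality condition for strictly monotone submodular costs, in a setting without inventories, and also use a perturbation to avoid zero shares. Averaging over $b$ goes back to Roundy, and appears in probabilistic form in Teo and Bertsimas. Our contribution is the observation that these few steps prove the whole theorem.

Section 2 gives the model, the theorem, and its proof. Section 3, which the proof does not need, shows that the bound is tight. Section 4 mentions a remaining question.

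## 2 Cost Bounds for Production/Distribution Systems

In this section we recall the model of Herer and Roundy and prove their theorem. We use the following notation.

| Symbol | Meaning |
|---|---|
| $V$, $E$ | The sets of nodes and of routes. |
| $d^e$, $h^e$ | The demand rate and echelon holding cost rate of route $e$, both positive. |
| $g^e$ | The coefficient $\frac12 h^e d^e$. |
| $\tau_v$ | The reorder interval of node $v$. |
| $b$ | The base planning period. |
| $q(S)$ | The sum $\sum_{v\in S}q_v$. |

The network is finite and acyclic. Each node makes one product, using fixed amounts of the products of its immediate predecessors. A *route* is a directed path, possibly a single node, that ends at a node with external demand. Its first node is its *tail*, and $d^e$ is the rate at which that demand uses up the tail's product along $e$. For example, with a warehouse $r_0$ and retailers $r_i$, the routes are $(r_i)$ and $(r_0,r_i)$.

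Stock is assigned to the route that it will follow. The *echelon inventory* $I^e(s)$ is the amount of the tail's product assigned to $e$ that is in the system at time $s$, whether at the tail or built into later products. Holding costs accrue at the rate $\sum_e h^eI^e(s)$.

For a set function $F$, the *$F$ system* charges $F(S)$ whenever the nodes that order form the non-empty set $S$. Orders are filled instantly. A *policy* is any schedule that meets demand without backlogging and places finitely many orders in each bounded period. Its cost is the upper limit of its average cost over $[0,Z]$ as $Z\to\infty$.

In a *power of two policy*, node $v$ orders at the multiples of $\tau_v=2^{z_v}b$, where $z_v$ is an integer. The tail of $e$ orders $d^e\tau^e$ units for that route at the multiples of $\tau^e=\max_{v\in e}\tau_v$. Thus $I^e$ falls linearly from $d^e\tau^e$ to zero in each cycle, and the average holding cost is $\sum_e g^e\tau^e$.

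We write $\mathrm{OPT}(F)$ for the infimum of the costs of all policies in the $F$ system. We write $P(F)$ for the infimum over power of two policies, with $b$ either fixed or variable.

An *allocation* for $F\ge0$ is a pair of non-negative vectors $(q,x)$ such that

$$
q(S)\le F(S)\quad\text{for all }S\subseteq V,\qquad\qquad \sum_{v\in e}x_{ev}=g^e\quad\text{for all }e\in E .
$$

It gives node $v$ an order cost $q_v$ and a holding coefficient $h'_v=\sum_{e\ni v}x_{ev}$. The allocations form a non-empty compact set. The lower bound in the theorem, problem (6) of Herer and Roundy, is

$$
C^*(F)=\max\Big\{\sum_{v\in V}2\sqrt{q_vh'_v}\;:\;(q,x)\text{ is an allocation for }F\Big\}.
$$

A set function $F$ is *monotone* if $F(A)\le F(B)$ whenever $A\subseteq B$. It is *submodular* if $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$ for all $A$ and $B$.

The true order cost is $L=G+mT$, with $m\ge0$. We assume that $G$ and $K$ are non-negative, monotone and submodular, and that $T\le K\le\alpha T$ for some $\alpha\ge1$. In the warehouse example, $T$ is the tour length and $K$ is its submodular estimate. Let $\gamma>0$ satisfy $G+mK\le\gamma(\alpha G+mK)$; Herer and Roundy take the smallest such number. Put

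$$
L^l=G+\frac{mK}{\alpha},\qquad L^u=G+mK,\qquad \rho=\alpha\gamma .
$$

All that we use is that $L^l$ is non-negative, monotone and submodular, and that

$$
L^l\le L\le L^u\le\rho L^l. \tag{1}
$$

**Theorem 1 (Herer and Roundy).** *Let $\kappa=1/(\sqrt2\ln2)<1.021$ if $b$ is variable, and $\kappa=3/(2\sqrt2)<1.061$ if $b$ is fixed. Under the assumptions above,*

$$
C^*(L^l)\;\le\;\mathrm{OPT}(L)\;\le\;P(L^u)\;\le\;\kappa\sqrt{\alpha\gamma}\;C^*(L^l). \tag{2}
$$

*Hence the ratio $P(L^u)/C^*(L^l)$, whenever it is defined, is less than $1.021\sqrt{\alpha\gamma}$ for variable $b$ and less than $1.061\sqrt{\alpha\gamma}$ for fixed $b$. If an optimal power of two policy for the $L^u$ system is used in the $L$ system, its cost also lies between $C^*(L^l)$ and $P(L^u)$.*

**Proof:** By (1), no policy costs more in the $L$ system than in the $L^u$ system. This gives the middle inequality of (2), and shows that the last assertion follows from the first inequality. We prove the first inequality and then the third.

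**Claim 1.1** *For every allocation $(q,x)$ for $L^l$, every policy costs at least $\sum_v2\sqrt{q_vh'_v}$ in the $L$ system.*

**Proof:** Suppose that node $v$ orders $n_v$ times in $[0,Z]$. Since $L(S)\ge q(S)$, the order costs in this period total at least $\sum_vq_vn_v$.

Let $w_v(s)$ be the time from $s$ to the next order of $v$, or to $Z$ if that is sooner. If $v\in e$, whatever is sold along $e$ during this wait has already reached $v$ by time $s$. Hence $I^e(s)\ge d^ew_v(s)$, and

$$
\sum_eh^eI^e(s)\;\ge\;\sum_e2g^e\max_{v\in e}w_v(s)\;\ge\;\sum_v2h'_vw_v(s).
$$

The orders of $v$ cut $[0,Z]$ into at most $n_v+1$ intervals. The integral $\int_0^Z2w_v(s)\,ds$ is the sum of their squared lengths, which is at least $Z^2/(n_v+1)$. By the arithmetic–geometric mean inequality, the total cost in $[0,Z]$ is therefore at least

$$
\sum_v\Big(q_vn_v+\frac{h'_vZ^2}{n_v+1}\Big)\;\ge\;Z\sum_v2\sqrt{q_vh'_v}-q(V).
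$$

Dividing by $Z$ and letting $Z\to\infty$ proves Claim 1.1, and with it the first inequality of (2).

For the third inequality, fix $\varepsilon>0$ and choose an allocation $(q,x)$ for $L^l$ that maximizes

$$
\Phi_\varepsilon=\sum_v2\sqrt{(q_v+\varepsilon)(h'_v+\varepsilon)}.
$$

Put $t_v=\sqrt{(q_v+\varepsilon)/(h'_v+\varepsilon)}$. Because of $\varepsilon$, this number is positive and finite even when $q_v$ or $h'_v$ is zero, and

$$
\frac{\partial\Phi_\varepsilon}{\partial q_v}=\frac1{t_v},\qquad\qquad\frac{\partial\Phi_\varepsilon}{\partial h'_v}=t_v .
$$

**Claim 1.2** *(a) If $x_{ev}>0$, then $t_v=\max_{u\in e}t_u$. (b) Every non-empty set of the form $S=\{v:t_v\le c\}$ satisfies $q(S)=L^l(S)$.*

**Proof:** (a) If some $u\in e$ had $t_u>t_v$, moving a small amount from $x_{ev}$ to $x_{eu}$ would increase $\Phi_\varepsilon$.

(b) Call a set $A$ *tight* if $q(A)=L^l(A)$. The function $L^l-q$ is non-negative and submodular, so if it vanishes on $A$ and $B$, it vanishes on $A\cup B$ and $A\cap B$. Thus unions and intersections of tight sets are tight.

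Let $u\in S$. Some tight set contains $u$, since otherwise we could increase $q_u$, and hence $\Phi_\varepsilon$. Let $A_u$ be the smallest one. Suppose that $q_v>0$ for some $v\in A_u\setminus S$. Every tight set containing $u$ contains $v$, so it is feasible to move a small amount from $q_v$ to $q_u$. This increases $\Phi_\varepsilon$ because $t_u<t_v$, a contradiction.

Consequently $A=\bigcup_{u\in S}A_u$ is a tight set containing $S$, and $q$ vanishes on $A\setminus S$. By monotonicity,

$$
L^l(S)\le L^l(A)=q(A)=q(S)\le L^l(S).
$$

This proves Claim 1.2.

To finish the proof of Theorem 1, round each $\sqrt\rho\,t_v$ to a power of two times $b$. That is, let $\tau_v$ be the unique number of the form $2^zb$ with

$$
\tau_v=2^{y_v}\sqrt\rho\;t_v,\qquad -\tfrac12\le y_v<\tfrac12 .
$$

Then

$$
\text{cost of this policy in the }L^u\text{ system}\;\le\;\sum_v\Big(\frac{\rho\,q_v}{\tau_v}+h'_v\tau_v\Big) \tag{3}
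$$

$$
\le\;\sqrt\rho\,\sum_v\sqrt{(q_v+\varepsilon)(h'_v+\varepsilon)}\;\big(2^{-y_v}+2^{y_v}\big). \tag{4}
$$

To see (3), note that $t_u\le t_v$ implies $\tau_u\le\tau_v$, so that $u$ orders whenever $v$ does. The set $S$ of nodes in any one order therefore has the form in Claim 1.2(b). By (1), that order costs at most $\rho L^l(S)=\rho\,q(S)$. Since $v$ orders with frequency $1/\tau_v$, the average order cost is at most $\sum_v\rho q_v/\tau_v$. By Claim 1.2(a), $\tau^e=\tau_v$ whenever $x_{ev}>0$. Hence the average holding cost is

$$
\sum_eg^e\tau^e=\sum_e\sum_{v\in e}x_{ev}\tau_v=\sum_vh'_v\tau_v .
$$

To obtain (4), add $\varepsilon$ to each $q_v$ and $h'_v$ in (3) and substitute for $\tau_v$.

If $b$ is fixed, then $2^{-y_v}+2^{y_v}\le3/\sqrt2=2\kappa$. If $b$ is variable, choose $\log_2b$ uniformly from $[0,1)$. The allocation does not depend on $b$, and each $y_v$ is uniform on $[-\frac12,\frac12)$. The mean of $2^{-y_v}+2^{y_v}$ is then

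$$
\int_{-1/2}^{1/2}(2^{-y}+2^y)\,dy=\frac{\sqrt2}{\ln2}=2\kappa ,
$$

and for some $b$ the expression (4) is at most its mean. In both cases,

$$
P(L^u)\le\kappa\sqrt\rho\,\max\Phi_\varepsilon .
$$

As $\varepsilon\to0$, the function $\Phi_\varepsilon$ converges uniformly to $\sum_v2\sqrt{q_vh'_v}$ on the compact set of allocations. So $\max\Phi_\varepsilon\to C^*(L^l)$, which gives the third inequality of (2). □

**Corollary 1.1** *Under the same assumptions, $P(L)\le\kappa\sqrt{\alpha\gamma}\;\mathrm{OPT}(L)$.*

This follows from (2) and $P(L)\le P(L^u)$. The case $\rho=1$ is the guarantee of Federgruen, Queyranne and Zheng for submodular costs, which has thus been proved along the way.

## 3 Worst Case Examples

In this section we show that the short proof loses nothing. Herer and Roundy suspected that their bound was not tight. In the generality in which it is stated, it is. For the tightness of Roundy's original bounds, see Lu and Posner (1994).

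**Theorem 2** *Let $\alpha\ge1$ and $1/\alpha\le\gamma\le1$, and let $b$ be fixed or variable. There are systems satisfying the assumptions of Theorem 1, with $T$ non-negative and monotone, in which $P(L)/\mathrm{OPT}(L)$ is arbitrarily close to $\kappa\sqrt{\alpha\gamma}$.*

**Proof:** Take $n$ nodes and no arcs, so that each node $v$ is a route. Choose $m\in[0,1]$ with $1-m+m\alpha=\rho$. Let $G(S)=(1-m)|S|$ and $K(S)=\alpha|S|$. Let $T(S)=|S|$ if $|S|\le1$, and $T(S)=\alpha|S|$ otherwise. Then $L^l(S)=|S|$ and $L^u(S)=\rho|S|$. In the $L$ system a node pays $1$ when it orders alone, and $\rho$ otherwise.

Let each node $v$ order at intervals of $1/\sqrt{g^v}$, with phases chosen so that no two nodes order together after time zero. This excludes only countably many phase differences. Hence $\mathrm{OPT}(L)\le\sum_v2\sqrt{g^v}$.

In a power of two policy, let $v_0$ be a node with the smallest interval. No other node ever orders alone, so the cost is at least

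$$
\sum_{v\ne v_0}\Big(\frac\rho{\tau_v}+g^v\tau_v\Big)\;\ge\;\sqrt\rho\sum_{v\ne v_0}2\sqrt{g^v}\;\varphi\Big(\log_2\big(b\sqrt{g^v/\rho}\,\big)\Big), \tag{5}
$$

where $\varphi(y)=\min_{z\in\mathbb Z}\frac12(2^{y+z}+2^{-y-z})$. The function $\varphi$ is continuous and has period one. Its mean is $1/(\sqrt2\ln2)$, and $\varphi(-\frac12)=3/(2\sqrt2)$.

For fixed $b$, take $g^v=\rho/(2b^2)$ for every $v$. Then $P(L)/\mathrm{OPT}(L)\ge\kappa\sqrt\rho\,(n-1)/n$.

For variable $b$, number the nodes $n+1,\dots,2n$ and take $g^v=1/v^2$. Then $\sum_v2\sqrt{g^v}\to2\ln2$ as $n\to\infty$. Apart from one omitted term of size $O(1/n)$, the right side of (5) is a Riemann sum for

$$
2\sqrt\rho\int_1^2\varphi(c-\log_2s)\,\frac{ds}{s}=2\kappa\sqrt\rho\,\ln2,\qquad c=\log_2\frac{b}{n\sqrt\rho}.
$$

Since $\varphi$ is bounded and uniformly continuous, the error tends to zero uniformly in $b$. Together with Corollary 1.1, this shows in both cases that $P(L)/\mathrm{OPT}(L)\to\kappa\sqrt\rho$. □

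## 4 Future Research

We have derived the Herer–Roundy bound from a count of orders, an exchange argument, and the EOQ formula. Submodularity was used only to show that tight sets are closed under union and intersection.

For $\alpha>1$, the function $T$ of Section 3 charges more for a joint order than for separate ones, which tour lengths in a metric space never do. The examples therefore do not decide whether the dependence on $\alpha\gamma$ can be improved for one warehouse multi-retailer systems with routing costs.
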